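\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\title{A short proof of the common convergence bound for
conjugate gradient and accelerated gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\renewcommand\b{{\bf b}}
\renewcommand\d{{\bf d}}
\newcommand\g{{\bf g}}
\newcommand\p{{\bf p}}
\renewcommand\r{{\bf r}}
\newcommand\vv{{\bf v}}
\newcommand\w{{\bf w}}
\newcommand\x{{\bf x}}
\newcommand\y{{\bf y}}
\newcommand\zero{{\bf 0}}
\newcommand\R{{\mathbb{R}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
Karimi and Vavasis proved that accelerated gradient, applied to a smooth
strongly convex function, and conjugate gradient, applied to a strongly
convex quadratic, satisfy one convergence bound governed by one
potential. We give a short proof of their theorem that starts from the
two recurrences and quotes no other result.

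The main saving is in the treatment of conjugate gradient. Once the
search directions are rescaled, a one-line identity shows that the
auxiliary vector in the potential is updated by projecting out the
current residual. A single induction on three inner products then takes
the place of Krylov optimality, mutual orthogonality of all residuals,
and the Hestenes--Stiefel error formulas. Both methods become instances
of a two-line inequality, and the first iteration needs no separate
argument.
\end{abstract}

\section{Conjugate gradient and acceleration}

Hestenes and Stiefel \cite{HS} devised the conjugate gradient method
(CG) to minimize $f(\x)=\x^TA\x/2-\b^T\x$ with $A$ symmetric and
positive definite. These quadratics belong to the class of {\em smooth,
strongly convex} functions, which are the differentiable
$f:\R^n\to\R$ that satisfy
\begin{equation}
\frac{\ell}{2}\|\x-\y\|^2\le f(\x)-f(\y)-\nabla f(\y)^T(\x-\y)
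\le\frac{L}{2}\|\x-\y\|^2
\label{eq:class}
\end{equation}
for some $L\ge\ell>0$ and all $\x,\y$. Nesterov's accelerated gradient
method (AG) \cite{Nes83,Nes04} applies to the whole class. Each method
reduces the objective gap by a factor $\epsilon$ within
$O(\sqrt{L/\ell}\log(1/\epsilon))$ iterations. For CG, the classical
proof \cite{Daniel} combines Chebyshev polynomials with optimality of the
iterates over Krylov spaces.

Karimi and Vavasis \cite{KV16} found a potential that decreases
geometrically for both methods. Their proof consists of two unrelated
computations: a nine-term expansion for AG, and a cancellation for CG
that rests on four facts quoted from \cite{HS}. Each has a separate case
for the first iteration. They asked for a simpler and more unified
argument.

Several have appeared since. The same authors \cite{KV17} analyzed an
idealized plane-search algorithm by means of the lemma of Bubeck, Lee
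and Singh \cite{BLS} on intersecting balls, and then proved that CG
implements that algorithm. The shortest unified treatments known to us
are those of Diakonikolas and Orecchia \cite{DO}, by approximate duality
gaps, and Karimi and Vavasis \cite[\S3]{KV21}, by estimate sequences;
see also Drori and Taylor \cite{DT}. These take the Krylov optimality of
CG as known, or as its definition. The polynomial-free analysis of CG by
Nemirovsky and Yudin \cite{NY} (see \cite[Theorem~5.4]{Chewi}) similarly
uses the mutual orthogonality of all residuals. To apply any of these
short arguments to the CG recurrence, one must first prove the global
orthogonality theorem of \cite{HS}.

This note shows that the global theorem can be bypassed, along with the
estimate sequences and the geometry of balls. We prove the following.

\begin{theorem}
\label{thm:main}
Suppose that $f$ satisfies \eqref{eq:class}. Let $\x^*$ be its
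minimizer, and put $C_0=f(\x_0)-f(\x^*)+(\ell/2)\|\x_0-\x^*\|^2$. The
iterates of AG, and those of CG if $f$ is quadratic, satisfy
\[
f(\x_k)-f(\x^*)\le C_0\left(1-\sqrt{\ell/L}\right)^{k}
\le C_0\left(1+\sqrt{\ell/L}\right)^{-(k-1)}
\]
for all $k\ge0$.
\end{theorem}

The outer bound is Theorem~1 of \cite{KV16}. Throughout we write
$q=\sqrt{\ell/L}\in(0,1]$. The second inequality holds because
$(1-q)(1+q)\le1$, so only the first needs proof. The sharper factor
$1-q$ is also known \cite{Nes04,KV17}; our contribution is the proof.

Sections~\ref{sec:ag} and~\ref{sec:cg} state the algorithms.
Section~\ref{sec:ineq} gives the inequality that they share, and
Sections~\ref{sec:agproof} and~\ref{sec:cgproof} apply it to each in
turn. Section~\ref{sec:disc} compares the argument with its
predecessors.

\section{Accelerated gradient method}
\label{sec:ag}

Given $\x_0$, set $\x_{-1}:=\x_0$. For $k=0,1,\ldots$, AG computes
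\begin{align}
\y_{k+1}&:=\x_k+\frac{1-q}{1+q}(\x_k-\x_{k-1}),\label{eq:agy}\\
\x_{k+1}&:=\y_{k+1}-\nabla f(\y_{k+1})/L.\label{eq:agx}
\end{align}

\section{Conjugate gradient method}
\label{sec:cg}

Write $\r_k=\b-A\x_k=-\nabla f(\x_k)$. Given $\x_0$, set $\p_1:=\r_0$.
For $k=0,1,\ldots$, as long as $\r_k\ne\zero$, CG computes
\begin{align}
\p_{k+1}&:=\r_k+\frac{\|\r_k\|^2}{\|\r_{k-1}\|^2}\,\p_k
\qquad(\mbox{if }k\ge1),\label{eq:cgp}\\
\x_{k+1}&:=\x_k+\frac{\|\r_k\|^2}{\p_{k+1}^TA\p_{k+1}}\,\p_{k+1}.
\label{eq:cgx}
\end{align}
If $\r_k=\zero$, then $\x_k=\x^*$ and the iterates stay there.

We use the classical scaling $\d_{k+1}=\p_{k+1}/\|\r_k\|^2$, with
$\d_0=\zero$. Putting $t_k=1/(\d_{k+1}^TA\d_{k+1})$, the method reads
\begin{equation}
\d_{k+1}=\d_k+\frac{\r_k}{\|\r_k\|^2},\quad
\x_{k+1}=\x_k+t_k\d_{k+1},\quad
\r_{k+1}=\r_k-t_kA\d_{k+1}.
\label{eq:cg}
\end{equation}

\section{An inequality for both algorithms}
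\label{sec:ineq}

Both methods commute with translations and ignore additive constants in
$f$. We may therefore assume that $\x^*=\zero$ and $f(\x^*)=0$. Define
\[
\Phi(\x,\w)=f(\x)+\frac{\ell}{2}\|\w\|^2.
\]
For each method we will give vectors $\w_k$, with $\w_0=\x_0$, such that
every step satisfies
\begin{equation}
\Phi(\x_{k+1},\w_{k+1})\le(1-q)\,\Phi(\x_k,\w_k).
\label{eq:decr}
\end{equation}
This proves Theorem~\ref{thm:main}, since $f(\x_k)\le\Phi(\x_k,\w_k)$
and $\Phi(\x_0,\w_0)=C_0$.

The following lemma is a condensed form of the step in Nesterov's
analysis \cite[\S2.2]{Nes04}, stated without reference to an algorithm.

\begin{lemma}
\label{lem:step}
For all $\y,\w\in\R^n$, with $\g=\nabla f(\y)$,
\[
\Phi\bigl(\y-\g/L,\ (1-q)\w+q(\y-\g/\ell)\bigr)
\le(1-q)\bigl[\Phi(\y,\w)+q\,\g^T(\y-\w)\bigr].
\]
\end{lemma}

\begin{proof}
Let $\vv=(1-q)\w+q\y$. The upper bound in \eqref{eq:class} gives
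$f(\y-\g/L)\le f(\y)-\|\g\|^2/(2L)$. This decrease cancels the term
$\|\g\|^2/(2L)$ in the expansion of $(\ell/2)\|\vv-q\g/\ell\|^2$. Using
this and then the convexity of $\|\cdot\|^2$, we obtain
\begin{align*}
&\Phi(\y-\g/L,\ \vv-q\g/\ell)
\le f(\y)-q\,\g^T\vv+\tfrac{\ell}{2}\|\vv\|^2\\
&\quad\le(1-q)\bigl[\Phi(\y,\w)+q\,\g^T(\y-\w)\bigr]
+q\bigl[f(\y)-\g^T\y+\tfrac{\ell}{2}\|\y\|^2\bigr].
\end{align*}
The last bracket is at most $f(\zero)=0$ by the lower bound in
\eqref{eq:class}.
\end{proof}

\section{Analysis of accelerated gradient}
\label{sec:agproof}

Define $\w_k$ by $q\w_k=\x_k-(1-q)\x_{k-1}$, and abbreviate
$\y=\y_{k+1}$ and $\g=\nabla f(\y)$. Then \eqref{eq:agy} says that
$\x_k=\y+q(\y-\w_k)$. Substituting this and \eqref{eq:agx} into the
definition of $\w_{k+1}$ gives
\[
\w_{k+1}=\bigl(\y-\g/L-(1-q)\x_k\bigr)/q=(1-q)\w_k+q(\y-\g/\ell).
\]
Lemma~\ref{lem:step} with $\w=\w_k$, followed by the convexity of $f$,
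now yields \eqref{eq:decr}:
\begin{align*}
\Phi(\x_{k+1},\w_{k+1})
&\le(1-q)\bigl[f(\y)+\g^T(\x_k-\y)+\tfrac{\ell}{2}\|\w_k\|^2\bigr]\\
&\le(1-q)\,\Phi(\x_k,\w_k).
\end{align*}

\section{Analysis of conjugate gradient}
\label{sec:cgproof}

In our normalization $\r_k=-A\x_k$. Define
\[
F_k=2f(\x_k)=-\r_k^T\x_k,\qquad \w_k=\x_k+F_k\d_k,
\]
and let $V_k={\rm span}\{\d_k,\r_k\}={\rm span}\{\d_k,\d_{k+1}\}$.

\begin{lemma}
\label{lem:cg}
Whenever $\r_k\ne\zero$,
\begin{equation}
\d_k^T\r_k=\d_k^T\w_k=\d_k^TA\d_{k+1}=0,
\label{eq:inv}
\end{equation}
and both $\r_{k+1}$ and $\w_{k+1}$ are orthogonal to $V_k$.
\end{lemma}

\begin{proof}
Since $\d_0=\zero$, \eqref{eq:inv} holds for $k=0$. Assume it for $k$.
By \eqref{eq:cg} we have $\d_{k+1}^T\r_k=1$, so $t_k$ is defined and
positive, and $\d_{k+1}^T\r_{k+1}=\d_k^T\r_{k+1}=0$. Thus
$\r_{k+1}\perp V_k$, and
\[
F_k-F_{k+1}=(\x_{k+1}-\x_k)^T(\r_k+\r_{k+1})=t_k.
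\]
This gives the key identity
\begin{equation}
\w_{k+1}=\x_{k+1}+F_{k+1}\d_{k+1}=\x_k+F_k\d_{k+1}
=\w_k+\frac{F_k}{\|\r_k\|^2}\,\r_k.
\label{eq:key}
\end{equation}
The last expression is orthogonal to $\d_k$ by \eqref{eq:inv}, and to
$\r_k$ because $\r_k^T\w_k=\r_k^T\x_k=-F_k$. Thus $\w_{k+1}\perp V_k$.

As $\d_{k+1}\in V_k$, the first two products in \eqref{eq:inv} vanish
for $k+1$. For the third, suppose $\r_{k+1}\ne\zero$. The vector
$\d_{k+2}=\d_{k+1}+\r_{k+1}/\|\r_{k+1}\|^2$ has inner product $1$ with
both $\r_k$ and $\r_{k+1}$, so it is orthogonal to their difference
$t_kA\d_{k+1}$.
\end{proof}

The affine set $P=\x_k+V_k$ contains $\x_{k+1}$ and $\w_{k+1}$. By
Lemma~\ref{lem:cg}, the first of these minimizes $f$ over $P$ and the
second minimizes $\|\cdot\|$ over $P$. Apply Lemma~\ref{lem:step} with
$\y=\x_k$, $\w=\w_k$ and $\g=-\r_k$. Both arguments of $\Phi$ on its
left side lie in $P$, so that side is at least
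$\Phi(\x_{k+1},\w_{k+1})$. On its right side,
$\g^T(\y-\w)=F_k\r_k^T\d_k=0$. This is \eqref{eq:decr}, and the proof of
Theorem~\ref{thm:main} is complete.

\section{Discussion}
\label{sec:disc}

For both methods, $\w_k$ is the vector used in \cite{KV16}, and
$(2/\ell)\Phi(\x_k,\w_k)$ is the potential $\Psi_k$ of that paper. Hence
\eqref{eq:decr} also recovers its one-step decrease, now with the factor
$1-q$ for both methods and for every $k\ge0$. The proof is direct in the
sense of \cite{KV16}: it works from the recurrence and never uses
optimality over a Krylov space.

We claim no new idea for Lemma~\ref{lem:step} or its application to AG.
The same cancellation drives the potential-function proofs in
\cite[\S5.5]{BG} and \cite{ZMY}. That orthogonality can remove the
remaining inner product is the observation behind \cite{DO,DT,KV21}. The
two minimizing properties of CG go back to \cite{HS}, and their use on a
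plane is the idea of the idealized algorithm of \cite{KV17}. Strako\v{s}
and Tich\'y \cite{ST} stressed the value of deriving CG identities, such
as the one for $F_k-F_{k+1}$, from relations between consecutive steps.

What we add is the route through \eqref{eq:key}, which obtains
everything needed about CG in one induction on three inner products. The
identity says that $\w_{k+1}$ is the orthogonal projection of $\w_k$
onto the hyperplane perpendicular to $\r_k$. The outcome of the main CG
computation of \cite{KV16},
\[
\|\w_{k+1}\|^2=\|\w_k\|^2-F_k^2/\|\r_k\|^2,
\]
is therefore the Pythagorean theorem. Compared with \cite{KV17}, we need
neither the lemmas on intersecting balls nor the optimization of a
weight subject to side conditions, since the fixed weight $q$ suffices.
Compared with \cite{DO,KV21}, we need neither a sequence of lower models
nor the global orthogonality theorem.

These comparisons are between complete proofs from the recurrences. A
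reader who grants Krylov optimality can deduce the CG half of
Theorem~\ref{thm:main} from the AG half at once, by comparing iterates.
That deduction leaves the work to the quoted theorem, and it does not
give the one-step decrease \eqref{eq:decr} for CG.

Finally, \eqref{eq:key} shows why the two choices of $\w_k$ belong
together. For $q<1$, both have the form
\[
\w_{k+1}=\x_k+\frac{\gamma_k}{\gamma_k-\gamma_{k+1}}\,(\x_{k+1}-\x_k).
\]
This is the point on the line through $\x_k$ and $\x_{k+1}$ at which
linear extrapolation of the values $\gamma_k,\gamma_{k+1}$ reaches zero.
For CG these values are the actual errors $\gamma_k=F_k$, and for AG
they are the guaranteed reductions $\gamma_k=(1-q)^k$.

\end{document}
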